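\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Arccos}{Arccos}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A short proof of coprime de-aliasing\\ for multiscale cosine pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Applied to a cosine sum, the multiscale matrix pencil method of Cuyt and Lee
returns the cosines of selected integer multiples of each unknown angle
$\theta\in[0,\pi)$. The method rests on an identification theorem: two coprime
multiples leave at most two candidates for $\theta$, and three pairwise coprime
multiples leave one. The published proof takes six lemmas.

In Section 2 both statements are derived in a few lines from B\'ezout's identity
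and the fact that, among three signs, two are equal. The argument also gives
$\theta$ in closed form.

Sections 3--5 add the pencil factorizations, so that the account is
self-contained. In particular, with coprime scale and shift, $4n$ exact samples
determine an $n$-term cosine sum, provided that $n$ is known, the angles lie in
$[0,\pi]$ and no two terms collide at the chosen scale. An example is worked out
in Section 6.
\end{abstract}

\section{Introduction}

Recovering an exponential sum from equidistant samples is a problem that goes back
to de Prony \cite{Prony}. Hua and Sarkar \cite{HS} turned it into a generalized
eigenvalue problem. Cuyt and Lee \cite{CL} extended that formulation to other
building blocks, the basic case being
\begin{equation}\label{model}
f_m:=f(m\Delta)=\sum_{i=1}^n\alpha_i\cos(m\theta_i),\qquad
\alpha_i\in\C,\quad \theta_i=\phi_i\Delta\in[0,\pi],\quad m\in\Z .
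\end{equation}
Their Nyquist condition excludes $\theta_i=\pi$, but that endpoint does no harm
here. They sample at the indices $j\sigma$ and $\tau+j\sigma$, for a scale
$\sigma$ and a coprime shift $\tau$. Linear algebra then delivers
$\cos(\sigma\theta_i)$ and $\cos(\tau\theta_i)$, from which $\theta_i$ has to be
identified.

For exponentials, two coprime multiples always suffice \cite{CL20}. The cosine
loses a sign, and the statement becomes the following
\cite[Section 3.1 and Appendix]{CL}. At most two angles fit the values at $\sigma$
and $\tau$, and only one of them also fits the value at a third integer $\rho$
coprime to both, such as $\rho=\sigma+\tau$. We regard this as the main theorem of
\cite{CL}. It underlies the cosine, sine, sinc, Chebyshev and spread polynomial
schemes, and it is the one result there with a long proof. The five numbered
theorems of \cite{CL} are matrix factorizations, checked entry by entry.

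The identification theorem is also known in geometric form, as a statement about
curves parametrized by the Chebyshev polynomials $T_k$. According to Koseleff and
Pecker \cite[Section 3]{KP}, Comstock showed in 1897 that
$(T_\sigma,T_\tau,T_\rho)$ is nonsingular exactly when the degrees are pairwise
coprime. We have not seen his paper. The simplest earlier proof of uniqueness known
to us is that of Freudenburg and Freudenburg \cite[Proposition 4.1]{FF}, repeated
in \cite[Lemma 3.10]{BMT}. The double points of $(T_\sigma,T_\tau)$ are determined
in \cite[Proposition 3.1]{FF}; see also \cite[Proposition 3.1]{KP}.

The proofs in \cite{CL,FF} list the candidates, analyse singular points or
construct a polynomial inverse. We show in Theorem~\ref{main} that none of these
steps is needed. The detailed comparison, with the origin of the ingredients, is
given in Section 2.3. The later sections derive the reconstruction schemes from
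Theorem~\ref{main}. The factorizations in them are those of \cite{CL}, and we claim
no novelty for them. We prove them by viewing the building blocks as
eigenfunctions, an idea taken from the operator based Prony method \cite{PP,SP}.
All data are assumed to be exact.

\section{Frequency identification}

\subsection{Coprime scale and shift}

For an unknown $\theta\in[0,\pi]$ and for $k\in\Z$ put
$$c_k:=\cos(k\theta),\qquad a_k:=\Arccos c_k\in[0,\pi].$$
The symbol $\equiv$ denotes congruence modulo $2\pi$. Such congruences may be added
and multiplied by integers. We use two facts. The first is
\begin{equation}\label{sign}
\cos x=\cos y\iff x\equiv\pm y,
\end{equation}
so that, in particular, $\cos\theta$ determines $\theta\in[0,\pi]$. The second is
B\'ezout's identity: for coprime $\sigma,\tau$ there are integers $p,q$ with
$p\sigma+q\tau=1$, and then
\begin{equation}\label{bezout}
\theta=p(\sigma\theta)+q(\tau\theta).
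\end{equation}

\begin{theorem}\label{main}
Let $\theta\in[0,\pi]$, let $\sigma,\tau$ be coprime integers, and let
$p,q\in\Z$ satisfy $p\sigma+q\tau=1$.
\begin{enumerate}
\item[\rm(a)] The values $c_\sigma,c_\tau$ leave at most two possibilities for
$\theta$. More precisely, for at least one choice of the sign,
\begin{equation}\label{formula}
\cos\theta=\cos(p\,a_\sigma\pm q\,a_\tau).
\end{equation}
\item[\rm(b)] If the integer $\rho$ is coprime to $\sigma$ and to $\tau$, then
$c_\sigma,c_\tau,c_\rho$ determine $\theta$.
\item[\rm(c)] Formula \eqref{formula} holds with the plus sign if
$c_{\sigma+\tau}\le c_\sigma c_\tau$, and with the minus sign otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{sign}, $\sigma\theta\equiv\pm a_\sigma$ and
$\tau\theta\equiv\pm a_\tau$. Insert this in \eqref{bezout} and take the cosine.
Equal signs give the plus sign in \eqref{formula}, and opposite signs give the
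minus sign.

(b) Let $\theta'\in[0,\pi]$ produce the same three values. By \eqref{sign},
$$\sigma\theta'\equiv\pm\sigma\theta,\qquad
\tau\theta'\equiv\pm\tau\theta,\qquad
\rho\theta'\equiv\pm\rho\theta .$$
Two of these three signs have the same value $\varepsilon$. The hypothesis is
symmetric in $\sigma,\tau,\rho$, so we may assume that they are the first two. Then
$\theta'=p(\sigma\theta')+q(\tau\theta')\equiv\varepsilon\theta$, and hence
$\theta'=\theta$.

(c) We have $c_\sigma c_\tau-c_{\sigma+\tau}=\sin(\sigma\theta)\sin(\tau\theta)$.
The sign in $k\theta\equiv\pm a_k$ is that of $\sin(k\theta)$, and either sign is
valid when $\sin(k\theta)=0$. So the two signs in the proof of (a) can be taken
equal if the product of the sines is nonnegative, and they are opposite otherwise.
\end{proof}

With $\theta=\phi\Delta$, parts (a) and (b) are the complete identification theorem
of \cite{CL}. Part (c) is an addition. It replaces the intersection of candidate
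sets by a single comparison.

\subsection{Need for a third value}

The bound in (a) is attained for all coprime $\sigma,\tau\ge2$. Indeed, the angles
$$\theta_\pm=\pi\left|\frac1\sigma\pm\frac1\tau\right|$$
are distinct and lie in $(0,\pi)$, and both give $c_\sigma=-\cos(\pi\sigma/\tau)$
and $c_\tau=-\cos(\pi\tau/\sigma)$. This is one of the double points listed in
\cite{KP}. For coprime $\sigma,\tau\ge4$ both angles are below $\pi/2$. We thus also
recover the closing observation of \cite[Appendix]{CL}, that halving the frequency
range does not remove the ambiguity.

\subsection{Comparison with earlier proofs}

In \cite{CL} the solutions of each equation $\cos(k\theta)=c_k$ are written as two
truncated arithmetic progressions. Lemmas 1--3 there examine the four pairwise
intersections and give the bound in (a). Lemmas 4--6 examine the triple
intersections and give (b). Coinciding progressions are discussed separately.
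Working modulo $2\pi$ removes the index ranges and the special cases, and treating
$\sigma,\tau,\rho$ symmetrically makes (b) independent of (a).

In \cite{FF} the counterpart of (a) comes from locating the singular points of the
curve $T_\sigma(y)=T_\tau(x)$ and checking, by a second order expansion, that they
are nodes. For (b), an odd one of the three integers is singled out, say $\rho$. An
auxiliary congruence is solved to find positive integers $u,v,w$ with
$|u\sigma-v\tau|=1$ and $u\sigma+v\tau=w\rho$. The product and composition rules of
the Chebyshev polynomials then give
$\cos\theta=2T_u(c_\sigma)T_v(c_\tau)-T_w(c_\rho)$. This proves more, namely that
the inverse is a polynomial, but reconstruction does not require that. Of these
steps, our proof of (b) keeps only the existence of a B\'ezout pair.

Our ingredients are elementary and have precedents. B\'ezout's identity is the
standard tool of coprime sampling, and pigeonhole arguments occur in related
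remainder problems; see \cite{XZX} for both. At the nodes of $(T_\sigma,T_\tau)$, a
formula of the shape \eqref{formula} is verified in \cite[Proposition 3.1(c)]{FF}.
In a bivariate problem without aliasing, Cuyt and Lee \cite[Section 5]{CL26} reduce
four sign patterns to two and choose between them with the cosine of a sum. Our
contribution is the observation that \eqref{sign} and \eqref{bezout} alone prove
the whole identification theorem.

\section{Trigonometric functions}

From here on $\sigma\ge1$. For $h\in\Z$, let $M_h$ act on sequences
$(x_m)_{m\in\Z}$ by
$$(M_hx)_m:=\tfrac12(x_{m+h}+x_{m-h}).$$
The addition formulas say that
\begin{equation}\label{eig}
M_hx=\cos(h\theta)\,x\qquad\text{for } x_m=\cos(m\theta)
\text{ and for } x_m=\sin(m\theta).
\end{equation}
We write $A=\diag(\alpha_i)$ and $L_\tau=\diag(\cos(\tau\theta_i))$, and we use the
$\nu\times n$ matrices
$$W_\nu=\bigl(\cos(k\sigma\theta_i)\bigr)_{0\le k<\nu,\;1\le i\le n},\qquad
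U_\nu=\bigl(\sin(k\sigma\theta_i)\bigr)_{1\le k\le\nu,\;1\le i\le n}.$$

\subsection{Cosine function}

Let $f_m$ be given by \eqref{model}. The Hankel plus Toeplitz matrix of \cite{CL}
has the mean of the four samples $f_{\tau\pm k\sigma\pm\ell\sigma}$ in position
$(k,\ell)$. In other words,
$${}^\tau_\sigma C_\nu=\bigl((M_{k\sigma}M_{\ell\sigma}f)_\tau\bigr)_{0\le k,\ell<\nu}.$$

\begin{theorem}[{\cite[Theorem 1]{CL}}]\label{cos}
For all $\tau\in\Z$ and $\nu\ge1$ we have
${}^\tau_\sigma C_\nu=W_\nu L_\tau AW_\nu^T$.
\end{theorem}

\begin{proof}
By \eqref{eig}, the entry in position $(k,\ell)$ is
$\sum_i\alpha_i\cos(k\sigma\theta_i)\cos(\ell\sigma\theta_i)\cos(\tau\theta_i)$.
\end{proof}

Now suppose that no term vanishes and no two terms collide at scale $\sigma$:
\begin{equation}\label{reg}
\alpha_1\cdots\alpha_n\ne0,\qquad
\cos(\sigma\theta_1),\dots,\cos(\sigma\theta_n)\ \text{are distinct}.
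\end{equation}
This assumption is tacit in \cite{CL}. Without it, Theorem~\ref{cos} shows that
${}^0_\sigma C_\nu$ has rank less than $n$. With it, $W_n$ is row equivalent to a
regular Vandermonde matrix, because $\cos(kx)$ is a polynomial of exact degree $k$
in $\cos x$. Hence $\rank {}^0_\sigma C_\nu=n$ for $\nu\ge n$. If $e_i$ is the
$i$-th unit vector and $v_i=W_n^{-T}e_i$, then for every $\tau$,
\begin{equation}\label{gep}
{}^\tau_\sigma C_n\,v_i=\cos(\tau\theta_i)\;{}^0_\sigma C_n\,v_i,\qquad
{}^0_\sigma C_n\,v_i=\alpha_iW_ne_i .
\end{equation}

\begin{corollary}\label{reccos}
Let $n$ be known, let $\gcd(\sigma,\tau)=1$ and assume \eqref{reg}. The pairs
$(\alpha_i,\theta_i)$ in \eqref{model} are determined, up to their order, by the
$4n$ samples
$$f_{j\sigma}\quad(0\le j<2n),\qquad f_{\tau+j\sigma}\quad(-n<j\le n).$$
\end{corollary}

\begin{proof}
Since $f$ is even, the first $2n$ samples fill the pencil
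$({}^\sigma_\sigma C_n,{}^0_\sigma C_n)$. By \eqref{gep} its eigenvalues are the
$\cos(\sigma\theta_i)$, and these give $W_n$. By \eqref{eig},
$$W_n\bigl(\alpha_i\cos(s\theta_i)\bigr)_{1\le i\le n}
=\tfrac12\bigl(f_{s+j\sigma}+f_{s-j\sigma}\bigr)_{0\le j<n}.$$
The right hand side is available for $s=0,\tau,\sigma+\tau$. The first system gives
the $\alpha_i$. After division by $\alpha_i$, the other two give
$\cos(\tau\theta_i)$ and $\cos((\sigma+\tau)\theta_i)$. Now apply
Theorem~\ref{main}.
\end{proof}

The sample $f_{\tau+n\sigma}$ enters only the third system. It can be omitted when,
for each $i$, just one angle from \eqref{formula} reproduces both
$\cos(\sigma\theta_i)$ and $\cos(\tau\theta_i)$. These are the sample counts of
\cite[Section 3.1]{CL}.

\subsection{Sine function}

Let $f_m=\sum_i\alpha_i\sin(m\theta_i)$ with $\theta_i\in[0,\pi]$, the sign of each
frequency being absorbed in $\alpha_i$. The corresponding matrix of \cite{CL} is
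$${}^\tau_\sigma B_\nu=
\bigl((M_\tau M_{\ell\sigma}f)_{k\sigma}\bigr)_{1\le k\le\nu,\;0\le\ell<\nu}.$$

\begin{theorem}[{\cite[Theorem 2]{CL}}]\label{sin}
For all $\tau\in\Z$ and $\nu\ge1$ we have
${}^\tau_\sigma B_\nu=U_\nu L_\tau AW_\nu^T$.
\end{theorem}

\begin{proof}
By \eqref{eig}, the entry in position $(k,\ell)$ is
$\sum_i\alpha_i\cos(\tau\theta_i)\cos(\ell\sigma\theta_i)\sin(k\sigma\theta_i)$.
\end{proof}

\begin{corollary}\label{recsin}
Assume \eqref{reg} and $\sin(\sigma\theta_i)\ne0$ for all $i$. Then
$\rank {}^0_\sigma B_\nu=n$ for $\nu\ge n$. If moreover $n$ is known and
$\gcd(\sigma,\tau)=1$, the pairs $(\alpha_i,\theta_i)$ are determined by the $4n+2$
samples $f_{j\sigma}$ $(1\le j\le2n)$ and $f_{\tau+j\sigma}$ $(-n\le j\le n+1)$.
\end{corollary}

\begin{proof}
The quotient $\sin(kx)/\sin x$ is a polynomial of exact degree $k-1$ in $\cos x$.
So $U_n$ is regular, which gives the rank. Since $f$ is odd, the first $2n$ samples
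fill the pencil $({}^\sigma_\sigma B_n,{}^0_\sigma B_n)$. By Theorem~\ref{sin} its
eigenvalues are the $\cos(\sigma\theta_i)$, and these give $W_n$. For
$s=0,\tau,\sigma+\tau$ the listed samples fill the first row of
${}^s_\sigma B_n$, whose transpose is
$W_n(\alpha_i\sin(\sigma\theta_i)\cos(s\theta_i))_i$. Solving and dividing as
before, we find $\theta_i$ from Theorem~\ref{main}, and then $\alpha_i$ from
$\alpha_i\sin(\sigma\theta_i)$.
\end{proof}

\subsection{Sinc and hyperbolic functions}

If $f(t)=\sum_i\alpha_i\sin(\phi_it)/(\phi_it)$ with $0<\phi_i\Delta<\pi$, then
$tf(t)$ is a sine sum with coefficients $\alpha_i/\phi_i$, and Section 3.2 applies.
Relation \eqref{eig} remains true with $\cosh$ and $\sinh$ in place of $\cos$ and
$\sin$, and therefore so do Theorems \ref{cos} and \ref{sin}. For real hyperbolic
parameters there is no aliasing, since $\cosh$ is injective on $[0,\infty)$.

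\section{Polynomial functions}

\subsection{Chebyshev polynomials}

Consider a linear combination of Chebyshev polynomials of one kind, with degrees
$m_i<M$, sampled at $\cos(j\Delta)$ with $0<\Delta\le\pi/M$. For the first kind the
samples form a cosine sum with $\theta_i=m_i\Delta$. For the second, third and
fourth kind, multiply the $j$-th sample by $\sin(j\Delta)$, $\cos(j\Delta/2)$ and
$\sin(j\Delta/2)$ respectively. This gives a sine sum with
$\theta_i=(m_i+1)\Delta$, a cosine sum with $\theta_i=(m_i+\frac12)\Delta$ and a
sine sum with $\theta_i=(m_i+\frac12)\Delta$. In each case $\theta_i\in[0,\pi]$, so
Corollary \ref{reccos} or \ref{recsin} applies under its stated hypotheses.

\subsection{Spread polynomials}

The spread polynomials satisfy $S_m(\sin^2x)=\sin^2(mx)$. Let $0<m_i<M$,
$0<\Delta\le\pi/(2M)$ and $\theta_i=2m_i\Delta$. The value of
$\sum_i\alpha_iS_{m_i}$ at $\sin^2(j\Delta)$ is
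$f_j=\sum_i\alpha_i\sin^2(j\theta_i/2)$. In terms of the linear operator
$(N_hx)_j:=\frac12\bigl(x_h+x_j-(M_hx)_j\bigr)$, the matrices of \cite{CL} are
$${}_\sigma J_\nu=\bigl((N_{\ell\sigma}f)_{k\sigma}\bigr)_{1\le k,\ell\le\nu},\qquad
{}^\tau_\sigma K_\nu=\bigl((N_{\ell\sigma}N_\tau f)_{k\sigma}\bigr)_{1\le k,\ell\le\nu}.$$

\begin{theorem}[{\cite[Theorem 3]{CL}}]\label{spread}
With $R_\nu=(\sin^2(k\sigma\theta_i/2))_{1\le k\le\nu,\;1\le i\le n}$ we have
$${}_\sigma J_\nu=R_\nu AR_\nu^T,\qquad
{}^\tau_\sigma K_\nu=R_\nu\diag\bigl(\sin^2(\tau\theta_i/2)\bigr)AR_\nu^T.$$
\end{theorem}

\begin{proof}
For $x_j=\sin^2(j\theta/2)=\frac12(1-\cos j\theta)$, relation \eqref{eig} gives
$(N_hx)_j=\frac14(1-\cos h\theta)(1-\cos j\theta)=x_hx_j$. Apply this to each term
of $f$, once for $J$ and twice for $K$.
\end{proof}

\begin{corollary}\label{recspread}
Assume \eqref{reg} and $\cos(\sigma\theta_i)\ne1$ for all $i$. Then
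$\rank {}_\sigma J_\nu=n$ for $\nu\ge n$. If moreover $n$ is known and
$\gcd(\sigma,\tau)=1$, the pairs $(\alpha_i,m_i)$ are determined by the $4n+1$
samples $f_{j\sigma}$ $(1\le j\le2n+1)$ and $f_{\tau+j\sigma}$ $(-n<j\le n)$.
\end{corollary}

\begin{proof}
The numbers $y_i=\sin^2(\sigma\theta_i/2)$ are distinct and nonzero. As $S_k$ has
exact degree $k$ and $S_k(0)=0$, the matrix $R_n=(S_k(y_i))$ is regular, which gives
the rank. Since $f$ is even and $f_0=0$, the first $2n+1$ samples fill the pencil
$({}^\sigma_\sigma K_n,{}_\sigma J_n)$, whose eigenvalues are the $y_i$. The system
$R_n(\alpha_i)_i=(f_{k\sigma})_{1\le k\le n}$ then gives the $\alpha_i$. Finally,
apply Corollary~\ref{reccos} to
$\sum_i\alpha_i-2f_j=\sum_i\alpha_i\cos(j\theta_i)$.
\end{proof}

\section{Gaussian and gamma functions}

The two remaining factorizations \cite[Theorems 4 and 5]{CL} belong to schemes
that do not need Theorem~\ref{main}. Both are instances of the classical identity
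$$(F_{k+\ell})_{0\le k,\ell<n}=V\diag(\beta_i)V^T,\qquad
F_j=\sum_{i=1}^n\beta_iz_i^j,\quad V=(z_i^k)_{0\le k<n,\;1\le i\le n}.$$
For $f(t)=\sum_i\alpha_i\exp(-(t-\phi_i)^2)$, expanding the square shows that we may
take
$$F_j=e^{(2\tau j\sigma+j^2\sigma^2)\Delta^2}f((\tau+j\sigma)\Delta),\qquad
z_i=e^{2\phi_i\sigma\Delta},\qquad \beta_i=\alpha_ie^{-(\tau\Delta-\phi_i)^2}.$$
For $f(z)=\sum_i\alpha_i\Gamma(z+\phi_i)$, the operator $(Df)(z)=f(z+1)-zf(z)$
multiplies the $i$-th term by $\phi_i$. If $r\ge0$ is an integer and no
$\zeta+\phi_i$ is a pole of $\Gamma$, we may therefore take
$$F_j=(D^{r+j}f)(\zeta),\qquad z_i=\phi_i,\qquad
\beta_i=\alpha_i\phi_i^r\,\Gamma(\zeta+\phi_i).$$

\section{Numerical illustration}

We revisit the last example of \cite[Appendix]{CL}, in which $\phi=3300/133$,
$\Delta=\pi/100$, $\sigma=21$ and $\tau=19$. The data give $a_\sigma=15\pi/19$ and
$a_\tau=5\pi/7$. With $p=-9$ and $q=10$,
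$$p\,a_\sigma+q\,a_\tau=\frac{5\pi}{133},\qquad
p\,a_\sigma-q\,a_\tau=-\frac{1895\pi}{133}\equiv-\frac{33\pi}{133}.$$
So \eqref{formula} yields the two frequencies $500/133$ and $3300/133$, which are
found in \cite{CL} by intersecting sets. Since $c_{40}\approx0.972$ exceeds
$c_{21}c_{19}\approx0.492$, Theorem~\ref{main}(c) selects the minus sign and returns
$\phi=3300/133$.

With perturbed data, \eqref{formula} can magnify errors in $a_\sigma$ and $a_\tau$
by the factors $|p|$ and $|q|$. We make no claim about numerical stability.

\section{Conclusion}

The identification theorem of \cite{CL} follows from \eqref{sign} and
\eqref{bezout} by counting signs. The table collects the resulting reconstruction
statements. In every row the data are exact, $n$ is known, $\gcd(\sigma,\tau)=1$,
the angles $\theta_i$ lie in $[0,\pi]$ and \eqref{reg} holds.

\begin{center}
\renewcommand{\arraystretch}{1.25}
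\begin{tabular}{|l|c|c|c|}
\hline
building block & pencil & further condition & samples\\
\hline
cosine, Chebyshev 1st and 3rd kind
 & $({}^\sigma_\sigma C_n,{}^0_\sigma C_n)$ & none & $4n$\\
sine, sinc, Chebyshev 2nd and 4th kind
 & $({}^\sigma_\sigma B_n,{}^0_\sigma B_n)$ & $\sin(\sigma\theta_i)\ne0$ & $4n+2$\\
spread polynomial
 & $({}^\sigma_\sigma K_n,{}_\sigma J_n)$ & $\cos(\sigma\theta_i)\ne1$ & $4n+1$\\
\hline
\end{tabular}
\end{center}

\end{document}
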